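# Gini-neutral baseline distributions under density ratio models

Claude

*Autonomous unpublished manuscript*

> Under a density ratio model with basis function $\log x$, one population is a power-weighted version of the other. When the baseline is log-normal, the two populations have the same Gini index whatever the model parameter. We ask whether this property characterizes the log-normal distribution, and show that it does not. For every value of the Gini index we construct another baseline with the property. Its density is positive and analytic, and its ratio to a log-normal density can be made uniformly close to one. The construction uses a theta function of two variables with nearly resonant frequencies. In contrast, we prove that no such baseline exists close to the log-normal when one derivative of the log-density is also controlled. Finally, when two populations without zeros share any continuous baseline with the property, the semiparametric Wald statistic for equal Gini indices converges to $N(0,1/4)$ instead of $N(0,1)$.
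>
> **Keywords:** Characterization, constant regression, density ratio model, equality test, theta function.

## 1 Introduction

The Gini index is the usual summary of inequality in income and expenditure data. For a distribution $G$ on $(0,\infty)$ with finite mean, it is
$$\mathcal G(G)=\frac{E|X-X'|}{E(X+X')},$$
where $X$ and $X'$ are independent with distribution $G$.

Yuan, Li and Wu (2021) compared two semicontinuous populations with zero proportions $\nu_i$ and positive components $G_i$, $i=0,1$. The Gini indices of these populations are $\mathcal G_i=\nu_i+(1-\nu_i)\mathcal G(G_i)$. They linked $G_0$ and $G_1$ by a density ratio model (DRM), and used the basis function $\log x$ in both of their data analyses. With this basis, the DRM says that
$$G_1=G_0^{[\beta]},\qquad\text{where}\qquad dG^{[\beta]}(x)=\frac{x^\beta\,dG(x)}{\int t^\beta\,dG(t)}.\tag{1}$$

It is natural to ask for which baselines the Gini index cannot detect $\beta$ at all. We call a nondegenerate $G$ **Gini-neutral with value $\gamma$** if, for all $\beta$ in an open interval containing $0$, the distribution $G^{[\beta]}$ exists, has finite mean, and has Gini index $\gamma$. Under such a baseline, $\mathcal G_0-\mathcal G_1=(1-\gamma)(\nu_0-\nu_1)$, so comparing the Gini indices amounts to comparing the zero proportions. A log-normal distribution is Gini-neutral because (1) merely rescales it. Is it the only one?

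Earlier results suggest that it should be. If the whole Lorenz curve, or just the variance of $\log X$, is free of $\beta$, then the cumulant generating function of $\log X$ is quadratic and $G$ is log-normal. Letac, Mattner and Piccioni (2018) and Piccioni, Kołodziejek and Letac (2018) characterized the normal and gamma exponential families by the behaviour of a single quantile. Their conditions reduce to linear convolution equations, whereas ours is quadratic. The classical log-periodic perturbations of the log-normal density (Heyde, 1963; Pakes, 1996) are rescaled by (1) only for a discrete set of $\beta$.

There is related work for the basis function $x$. Vila and Saulo (2025) expressed the mean of the sample Gini index through the Gini indices of exponential tilts, and characterized the gamma family by requiring each tilt to be a rescaling. Iwashita and Klar (2023, Proposition 1) state that constant regression of $|X-X'|/(X+X')$ on $X+X'$ characterizes the gamma family. Their argument identifies constant regression with independence, a step that is not valid in general. We are not aware of a study of Gini-neutrality under (1).

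We make three contributions. First, we construct Gini-neutral baselines that are not log-normal, for every $\gamma\in(0,1)$. Second, we prove a local uniqueness theorem, which shows that these baselines cannot be reached by perturbations of the log-normal density with small derivative. Third, we find the null distribution of the Wald statistic of Yuan et al. (2021) at a common Gini-neutral baseline.

The use of theta functions to reduce a bilinear equation to finitely many scalar equations comes from soliton theory (Nakamura, 1979). Benoist (2022) used theta functions in a similar way for a convolution equation on finite abelian groups. The new step here is a choice of signs and near-resonances that makes the scalar equations solvable while keeping the density positive. The factor $1/4$ in our third result is known for singular Wald tests in other models (Glonek, 1993; Drton and Xiao, 2016).

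Section 2 states the results and Section 3 lists open questions. All proofs are in the Supplementary Material.

## 2 Main Results

Fix $\gamma\in(0,1)$. The log-normal distribution with Gini index $\gamma$ has log-scale standard deviation
$$\sigma_0=\sqrt2\,\Phi^{-1}\{(1+\gamma)/2\},$$
where $\Phi$ is the standard normal distribution function. We write $Y=\log X$ and denote its density, when there is one, by $f$.

### 2.1 Existence of other Gini-neutral baselines

Let
$$k(u)=|\sinh u|-\gamma\cosh u=(1-\gamma)\cosh u-e^{-|u|}.$$
By Lemma 1 of the Supplementary Material, a distribution with a density and finite moments of all real orders is Gini-neutral with value $\gamma$ exactly when
$$\int k(u)f(s+u)f(s-u)\,du=0\quad\text{for almost every }s.\tag{2}$$
We seek solutions of the form
$$f(y)\propto e^{-y^2/(2\sigma^2)}p(y),\qquad p(y)=\sum_{m\in\mathbb Z^2}v^{2(m_1^2+m_2^2)}(-r^2)^{m_1m_2}\cos\{(m_1\omega_1+m_2\omega_2)y\}.\tag{3}$$

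**Theorem 1.** *For every $\gamma\in(0,1)$ and $\varepsilon>0$, there are positive numbers $v,r,\omega_1,\omega_2,\sigma$, with $|\sigma-\sigma_0|<\varepsilon$, for which (3) defines a positive analytic density. The corresponding distribution $G$ of $X=e^Y$ has the following properties.*

*(a) $\mathcal G(G^{[\beta]})=\gamma$ for every real $\beta$.*

*(b) The ratio of $f$ to the $N(0,\sigma^2)$ density lies in $[1-\varepsilon,1+\varepsilon]$ on the whole line.*

*(c) For every $\beta$ outside a discrete set, the Lorenz curves of $G$ and $G^{[\beta]}$ are distinct and cross. In particular, $G$ is not log-normal.*

**Remark.** The same proof gives a non-normal positive analytic density for which $E(|Y-Y'|\mid Y+Y')$ is constant. Thus, in samples of size two, constant regression of the standard deviation on the mean does not imply normality. Constant regression of the variance on the mean classically does.

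### 2.2 Local uniqueness of the log-normal baseline

The densities in Theorem 1 oscillate with small amplitude and high frequency. The next result shows that the high frequency cannot be avoided. We use the following condition.

**C1:** The density $f$ is positive, and $g(y)=\log f(y)+y^2/(2\sigma_0^2)$ is locally absolutely continuous.

Under C1, define
$$b_x=g(x+1)-g(x),\qquad \eta(G)=\sup_{x\in\mathbb R}\left[\int_x^{x+2}\{g'(y)-b_x\}^2dy\right]^{1/2}.$$
This quantity measures how far the score of $Y$ is, locally, from the score of a normal distribution with variance $\sigma_0^2$. If $g$ is Lipschitz with constant $L$, then $\eta(G)\le 3L$.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is an $\eta_0>0$ with the following property. If $G$ is Gini-neutral with value $\gamma$, satisfies C1, and has $\eta(G)\le\eta_0$, then $G$ is log-normal.*

Hence, at every level of inequality, local uniqueness fails when log-densities are compared uniformly on intervals of fixed length. It holds when their first derivatives are compared as well.

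### 2.3 Testing the equality of two Gini indices

Suppose that $\nu_0=\nu_1=0$ and that we have independent samples of sizes $n_0$ and $n_1$. Put $n=n_0+n_1$ and $\rho=n_1/n$. Let $X_1,\dots,X_n$ be the pooled sample and let $Y_j=\log X_j$.

Let $(\hat\alpha,\hat\beta)$ be the maximum empirical likelihood estimator in the model $dG_1/dG_0=\exp(\alpha+\beta\log x)$. The fitted baseline $\hat G_0$ gives $X_j$ the mass
$$\hat p_j=n^{-1}\{1-\rho+\rho\exp(\hat\alpha+\hat\beta Y_j)\}^{-1},$$
and $\hat G_1=\hat G_0^{[\hat\beta]}$. The influence function of the Gini index at a distribution $P$ is
$$I_P(x)=\frac{E_P|x-X|-\mathcal G(P)(x+E_PX)}{E_PX}.$$

Write $I_i=I_{G_i}$, $\Lambda=dG_1/dG_0$, $h=1-\rho+\rho\Lambda$ and $\boldsymbol Q=(1,\log x)^\top$, and let $E_0$ denote expectation under $G_0$. In this notation, the asymptotic variance obtained by Yuan et al. (2021) for the estimated difference is
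$$s^2=E_0\left\{\frac{(\Lambda I_1-I_0)^2}{h}\right\}+\frac{\boldsymbol b^\top\{E_0(\Lambda\boldsymbol Q\boldsymbol Q^\top/h)\}^{-1}\boldsymbol b}{\rho(1-\rho)},\qquad \boldsymbol b=E_0\left[\frac{\Lambda}{h}\{\rho I_0+(1-\rho)I_1\}\boldsymbol Q\right].\tag{4}$$
Let $\hat s^2$ be (4) evaluated at $(\hat G_0,\hat G_1)$. The Wald statistic is
$$W_n=\sqrt n\,\{\mathcal G(\hat G_0)-\mathcal G(\hat G_1)\}/\hat s .$$
Its standard normal calibration requires $s>0$. This requirement fails at a common Gini-neutral baseline.

**Theorem 3.** *Suppose that $G_0=G_1$ is continuous and Gini-neutral, and that $\rho$ converges to a limit in $(0,1)$. Then $W_n\to N(0,1/4)$ in distribution as $n\to\infty$.*

The theorem covers two identical log-normal populations. In that case the nominal 5% test has limiting rejection probability $2\Phi(-3.92)\approx 0.00009$.

## 3 Concluding Remarks

We have shown that the log-normal distribution is not the only baseline under which the DRM (1) leaves the Gini index unchanged. It is locally the only one when one derivative of the log-density is controlled. At all continuous baselines of this kind, the Wald test is singular when the two populations coincide.

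We have not classified all Gini-neutral baselines. We do not know whether local uniqueness holds in Hölder norms of order strictly between zero and one, or whether log-concavity of $f$ gives global uniqueness. A calibration of $W_n$ that stays accurate near a Gini-neutral baseline would also be useful.

## References

Benoist, Y. (2022). Convolution and square in abelian groups I. Preprint.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli*, 22, 38–59.

Glonek, G. F. V. (1993). On the behaviour of Wald statistics for the disjunction of two regular hypotheses. *J. R. Statist. Soc. B*, 55, 749–755.

Heyde, C. C. (1963). On a property of the lognormal distribution. *J. R. Statist. Soc. B*, 25, 392–393.

Iwashita, T. and Klar, B. (2023). A gamma tail statistic and its asymptotics. arXiv:2306.07577.

Letac, G., Mattner, L. and Piccioni, M. (2018). The median of an exponential family and the normal law. arXiv:1708.03789.

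Nakamura, A. (1979). A direct method of calculating periodic wave solutions to nonlinear evolution equations. I. *J. Phys. Soc. Japan*, 47, 1701–1705.

Pakes, A. G. (1996). Length biasing and laws equivalent to the log-normal. *J. Math. Anal. Appl.*, 197, 825–854.

Piccioni, M., Kołodziejek, B. and Letac, G. (2018). Location and scale behaviour of the quantiles of a natural exponential family. arXiv:1810.11917.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika*, 84, 609–618.

Vila, R. and Saulo, H. (2025). On the bias of the Gini estimator: Poisson and geometric cases, a characterization of the gamma family, and unbiasedness under gamma distributions. arXiv:2512.14983.

Yuan, M., Li, P. and Wu, C. (2021). Semiparametric inference on Gini indices of two semicontinuous populations under density ratio models. arXiv:2106.02741.

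---

# Supplementary Material

Section S1 contains two lemmas, and Sections S2–S4 prove Theorems 1–3. Notation introduced inside a proof is local to that proof.

## S1 The basic setting and useful lemmas

Let $Y'$ be an independent copy of $Y$. Put $S=(Y+Y')/2$ and $D=(Y-Y')/2$.

**Lemma 1.** *A distribution $G$ is Gini-neutral with value $\gamma$ if and only if*
$$(1-\gamma)E(\cosh D\mid S)=E(e^{-|D|}\mid S)\quad\text{almost surely}.\tag{S.1}$$
*In that case $G$ has finite moments of all real orders, and $\mathcal G(G^{[\beta]})=\gamma$ for every real $\beta$.*

*Proof.* We have $|X-X'|=2e^S|\sinh D|$, $X+X'=2e^S\cosh D$ and $XX'=e^{2S}$. Whenever $G^{[\beta]}$ has finite mean, it follows that
$$\mathcal G(G^{[\beta]})-\gamma=\frac{E\{k(D)e^{(2\beta+1)S}\}}{E\{\cosh(D)\,e^{(2\beta+1)S}\}}.\tag{S.2}$$
If this vanishes on an interval, uniqueness of two-sided Laplace transforms gives (S.1).

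Conversely, assume (S.1) and let $m(t)=Ee^{tY}$. The right side of (S.1) is at most one. Multiplying by $e^{2tS}$ and taking expectations gives
$$(1-\gamma)\,m(t+\tfrac12)\,m(t-\tfrac12)\le m(t)^2.$$
Starting from $m(0)=1$, induction and convexity show that $m$ is finite everywhere. Then (S.2) applies to every $\beta$ and vanishes. ∎

When $Y$ has a density, (S.1) is equation (2). This equation is preserved if $f$ is translated or multiplied by $Ce^{\beta y}$. Define
$$\kappa_\sigma(u)=k(u)e^{-u^2/\sigma^2},\qquad \Psi_\sigma(\xi)=\int\kappa_\sigma(u)\cos(\xi u)\,du .$$
For $f(y)\propto e^{-y^2/(2\sigma^2)}p(y)$, equation (2) becomes
$$\int\kappa_\sigma(u)\,p(s+u)\,p(s-u)\,du=0.\tag{S.3}$$
The function $\Psi_\sigma(\xi)$ is smooth in $(\sigma,\xi)$ and even in $\xi$. It and each of its derivatives are bounded for $\sigma$ near $\sigma_0$.

**Lemma 2.**

*(a) $\Psi_{\sigma_0}(0)=0$, and the constants $a_1=\partial_\sigma\Psi_\sigma(0)|_{\sigma=\sigma_0}$ and $a_2=-\Psi_{\sigma_0}''(0)/2$ are positive.*

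*(b) $\xi^2\Psi_\sigma(\xi)\to-2$ as $|\xi|\to\infty$, uniformly for $\sigma$ near $\sigma_0$.*

*(c) $\Psi_{\sigma_0}(\xi)<0$ for every $\xi\ne0$.*

*Proof.* Direct integration gives
$$\Psi_\sigma(0)=\sigma\sqrt\pi\,e^{\sigma^2/4}\{2\Phi(\sigma/\sqrt2)-1-\gamma\}.$$
Hence $\Psi_{\sigma_0}(0)=0$ and $a_1>0$. Since $e^{-|u|}$ is the Cauchy characteristic function,
$$\Psi_\sigma(\xi)=\sigma\sqrt\pi\,e^{-\sigma^2\xi^2/4}\left\{(1-\gamma)e^{\sigma^2/4}\cos\frac{\sigma^2\xi}{2}-\int\frac{e^{-\sigma^2t^2/4}\cosh(\sigma^2t\xi/2)}{\pi(1+t^2)}\,dt\right\}.$$
The expression in braces has a strict global maximum at $\xi=0$, with negative second derivative. For $\sigma=\sigma_0$ this maximum is zero. This proves (c) and $a_2>0$.

Finally, $\kappa_\sigma'(0+)=1$. Three integrations by parts on $(0,\infty)$ give $\Psi_\sigma(\xi)=-2\xi^{-2}+O(|\xi|^{-3})$, which proves (b). ∎

## S2 Proof of Theorem 1

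### S2.1 Reduction to four equations

For $0<v<1/2$, $2\le r\le4$ and $j\in\mathbb Z^2$, put
$$w(j)=v^{|j|^2}(ir)^{j_1j_2},\qquad |j|^2=j_1^2+j_2^2,\qquad i=\sqrt{-1}.$$
Then $|w(j)|\le(2v)^{|j|^2}$, so all the series below converge absolutely. With $\omega=(\omega_1,\omega_2)$, the function in (3) is $p(y)=\sum_m w(m)^2e^{i(m\cdot\omega)y}$. It is entire and real on the real line. As $v\to0$, uniformly in $r$ and in real $y$ and $\omega$,
$$p(y)=1+2v^2(\cos\omega_1y+\cos\omega_2y)+O(v^4).\tag{S.4}$$

The parallelogram identity gives $w(m)^2w(m')^2=w(m+m')\,w(m-m')$. The map $(m,m')\mapsto(m+m',m-m')$ is a bijection onto the pairs of integer vectors that are congruent modulo 2. Therefore
$$p(s+u)\,p(s-u)=\sum_{z\in\{0,1\}^2}\Theta_z(s)\,\Theta_z(u),\qquad \Theta_z(u)=\sum_{j\equiv z\ (\mathrm{mod}\ 2)}w(j)\,e^{i(j\cdot\omega)u}.$$
It follows that (S.3) holds for every $s$ provided that
$$S_z:=\sum_{j\equiv z}w(j)\,\Psi_\sigma(j\cdot\omega)=0\qquad\text{for all }z\in\{0,1\}^2.\tag{S.5}$$
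The numbers $S_{00}$, $S_{10}$, $S_{01}$ and $S_{11}/i$ are real, so (S.5) is a system of four real equations.

We call a zero of a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ *regular* if the Jacobian there is invertible. By Brouwer degree, a sufficiently small continuous perturbation of the map has a zero nearby. If the perturbation is small in $C^1$, that zero is again regular.

### S2.2 The first resonance

We shall take $\omega$ nearly proportional to $(2M+1,M)$, where $M\equiv2\pmod 4$ is a large integer. Put
$$\ell(j)=(2M+1)j_1+Mj_2,\qquad R_z=\sum_{j\equiv z,\ \ell(j)\ne0}\frac{w(j)}{\ell(j)^2}.$$
Write $v^4=V/M^2$, with $(V,r)\in[2,3]\times[2,4]$. In the three nonzero classes, the vectors with $|j|^2<9$ are the following, together with their negatives.

| Class $z$ | $j$ | $w(j)$ | $\ell(j)$ |
|---|---|---|---|
| $10$ | $(1,0)$ | $v$ | $2M+1$ |
| $10$ | $(1,-2)$ | $-v^5/r^2$ | $1$ |
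| $10$ | $(1,2)$ | $-v^5r^2$ | $4M+1$ |
| $11$ | $(1,1)$ | $iv^2r$ | $3M+1$ |
| $11$ | $(1,-1)$ | $-iv^2/r$ | $M+1$ |
| $01$ | $(0,1)$ | $v$ | $M$ |
| $01$ | $(2,1)$ | $-v^5r^2$ | $5M+2$ |
| $01$ | $(2,-1)$ | $-v^5/r^2$ | $3M+2$ |

Because $|\ell(j)|\ge1$ in these sums, the remaining terms contribute $O(v^9)$ to $R_{10}$ and $R_{01}$, and $O(v^{10})$ to $R_{11}$. Also $M^2v^8\to0$. As $M\to\infty$, we therefore have
$$\frac{M^2R_{10}}{2v}\to\frac14-\frac V{r^2},\qquad \frac{M^2R_{11}}{2iv^2}\to\frac r9-\frac1r,\qquad \frac{M^2R_{01}}{2v}\to1.$$
The convergence holds in $C^1$ with respect to $(V,r)$, since differentiation multiplies the $j$th term by $O(|j|^2)$.

The first two limits have a regular zero at $(V,r)=(9/4,3)$. For all large $M$, the map $(V,r)\mapsto(R_{10},R_{11}/i)$ thus has a regular zero $(V_M,r_M)$ near this point. At that zero $R_{01}>0$. We also have $R_{00}>0$, because $w(j)>0$ when both coordinates of $j$ are even.

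### S2.3 The second resonance

The solutions of $\ell(j)=0$ are the integer multiples of $j^*=(M,-2M-1)$. Even multiples lie in class $00$ and odd multiples in class $01$. Since $j_1^*j_2^*\equiv2\pmod4$, we have $w(j^*)=-\lambda$ with $0<\lambda\le2v$. Consequently $w(nj^*)=(-1)^n\lambda^{n^2}$. For $l=0,2$, put
$$A_l=\sum_{n\text{ even}}n^l\lambda^{n^2},\qquad B_l=\sum_{n\text{ odd}}n^l\lambda^{n^2}.$$
When $\lambda$ is small, $A_2/A_0<1\le B_2/B_0$. Fix $M$ so large that this inequality and the conclusions of Section S2.2 hold.

For $\tau\in\mathbb R$, $\theta>0$ and large $T$, set
$$\sigma=\sigma_0+\frac{\tau}{T^2},\qquad \omega_1=(2M+1)T+\frac{\sqrt\theta}{MT},\qquad \omega_2=MT.$$
Then $j\cdot\omega=T\ell(j)+j_1\sqrt\theta/(MT)$. By Lemma 2(a) and (b), as $T\to\infty$,
$$T^2\Psi_\sigma(j\cdot\omega)\to\begin{cases}-2/\ell(j)^2,&\ell(j)\ne0,\\ a_1\tau-a_2\theta n^2,&j=nj^*,\end{cases}$$
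locally uniformly in $(\tau,\theta)$.

Moreover, $T^2|\Psi_\sigma(j\cdot\omega)|\le C(1+|j|^2)$ for all $j$ and all large $T$. For $j=nj^*$ this follows from Taylor's formula. For $\ell(j)\ne0$ and $|j|\le T$, it follows from $|j\cdot\omega|\ge T/2$ and Lemma 2(b). For $|j|>T$, it follows from the boundedness of $\Psi_\sigma$.

Dominated convergence now gives, locally uniformly in $(V,r,\tau,\theta)$,
$$T^2\begin{pmatrix}S_{10}\\ S_{11}/i\\ S_{00}\\ S_{01}\end{pmatrix}\to\begin{pmatrix}-2R_{10}\\ -2R_{11}/i\\ a_1\tau A_0-a_2\theta A_2-2R_{00}\\ -a_1\tau B_0+a_2\theta B_2-2R_{01}\end{pmatrix}.\tag{S.6}$$
The first two components of the limit do not involve $(\tau,\theta)$, and they vanish at $(V_M,r_M)$. The last two are affine in $(\tau,\theta)$, with determinant $a_1a_2(A_0B_2-A_2B_0)>0$. At $(V_M,r_M)$, their common zero satisfies
$$a_2\theta\left(\frac{B_2}{B_0}-\frac{A_2}{A_0}\right)=\frac{2R_{00}}{A_0}+\frac{2R_{01}}{B_0}>0,$$
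so it has $\theta>0$, as required.

The limit in (S.6) therefore has a zero with an invertible block triangular Jacobian. Hence (S.5) has an exact solution near this zero for every sufficiently large $T$.

### S2.4 Properties of the solution

Since $v^2=O(1/M)$, formula (S.4) shows that $p$ is positive and that (b) holds when $M$ is large. Taking $T$ large afterwards gives $|\sigma-\sigma_0|<\varepsilon$. Part (a) follows from (S.3) and Lemma 1.

For (c), formula (S.4) gives $p(0)-p(\pi/\omega_2)\ge4v^2-O(v^4)>0$, so $p$ is not constant. Suppose that $G$ and $G^{[\beta]}$ have the same Lorenz curve. Then one is a rescaling of the other, so $e^{\beta y}f(y)\propto f(y-t)$ for some $t$. This means that
$$p(y)/p(y-t)=C\exp\{(t/\sigma^2-\beta)y\}.$$
Since $p$ is bounded away from zero and infinity, we get $t=\sigma^2\beta$ and, by iteration, $C=1$. Thus $\sigma^2\beta$ is a period of $p$, and the periods of a nonconstant continuous function form a discrete set. For all other $\beta$, the two Lorenz curves are distinct and have equal integrals, so they cross. ∎

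The construction used only parts (a) and (b) of Lemma 2. These also hold for $k(u)=|u|-1$, with $\sigma_0=a_1=\sqrt\pi$ and $a_2=\pi^2/4$. For this kernel, equation (2) says that $E(|D|\mid S)=1$, which proves the remark after Theorem 1.

## S3 Proof of Theorem 2

We first gain regularity from the equation by a continuity argument, and then linearize by compactness.

Write $\eta=\eta(G)$, $\phi(y)=e^{-y^2/(2\sigma_0^2)}$, $\langle t\rangle=1+|t|$ and $\hat F(\xi)=\int e^{-i\xi y}F(y)\,dy$. The positive constants $C$ and $c$ depend only on $\gamma$. Throughout, $\eta$ is positive and small in terms of $\gamma$. If $\eta=0$, then $g$ is affine and there is nothing to prove.

### S3.1 Localization

For $x\in\mathbb R$, put
$$g_x(y)=g(x+y)-g(x)-b_xy,\qquad f_x=\phi\, e^{g_x},\qquad \delta_x=f_x-\phi .$$
Both $\phi$ and $f_x$ solve (2), the latter because $f_x(y)$ is $f(x+y)$ times an exponential function.

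The Cauchy–Schwarz inequality gives $|b_{x+t}-b_x|\le\eta$ for $0\le t\le1$. Hence, for all $t$ and $y$,
$$|b_{x+t}-b_x|\le\eta\langle t\rangle,\qquad \|g_x'\|_{L^2(t,t+1)}\le2\eta\langle t\rangle,\qquad |g_x(y)|\le C\eta\langle y\rangle^2.\tag{S.7}$$
For $|\theta|\le1/2$, it follows that $e^{\theta y}\delta_x(y)$ and its derivative have $L^1$ and $L^2$ norms at most $C\eta$. Define the even functions
$$A(\xi)=\sup_x\sup_{|\theta|\le1/2}|\hat\delta_x(\xi+i\theta)|,\qquad B(\xi)=\sup_x|\widehat{\phi\delta_x}(\xi)|.$$
Then $A(\xi)\le C\eta\langle\xi\rangle^{-1}$ and $B(\xi)\le C\eta$.

We next bound $A$ in terms of $B$. For $l=1,2$ and $m\in\mathbb R$, let $\pi_{l,m}$ be the probability density proportional to $\phi(y-m)^le^{g(y)}$. Since $\phi$ is a constant multiple of the convolution $\phi^2*\phi^2$, each $\pi_{1,m}$ is a mixture of the densities $\pi_{2,m'}$.

Up to translation and normalization, $e^{\theta y}f_x(y)$ is one of the $\pi_{1,m}$, and $\phi f_x$ is $\pi_{2,m}$ with $m=x-\sigma_0^2b_x/2$. This last map $x\mapsto m$ is continuous, and by (S.7) it is onto. The normalizing constants lie between $c$ and $C$. Therefore
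$$|\hat f_x(\xi+i\theta)|\le C\sup_{x'}|\widehat{\phi f_{x'}}(\xi)|,\qquad|\theta|\le1/2.$$
Subtracting the Gaussian terms gives $A(\xi)\le CB(\xi)+Ce^{-c\xi^2}$. Together with $A\le C\eta$, this yields
$$A(\xi)\le CB(\xi)+C\min(\eta,e^{-c\xi^2})\le CB(\xi)+C\sqrt\eta\,\langle\xi\rangle^{-2}.\tag{S.8}$$

### S3.2 A regularity estimate

We claim that
$$B(\xi)\le C\eta\langle\xi\rangle^{-2}.\tag{S.9}$$

Let $K(t)=2/\{\pi(1+4t^2)\}$, so that $\hat K(y)=e^{-|y|/2}$. For $F=f_x$ and for $F=\phi$, the Fourier transform of (2) is
$$(1-\gamma)\,\hat F\!\left(\frac{\xi+i}2\right)\hat F\!\left(\frac{\xi-i}2\right)=\int K(u-\xi/2)\,\hat F(u)\,\hat F(\xi-u)\,du.$$
Subtract the identity for $\phi$ from the identity for $f_x$. The resulting left side is at most $C\eta e^{-c\xi^2}+A(\xi/2)^2$ in modulus. On the right, the term linear in $\delta_x$ is
$$2\int K(u-\xi/2)\,\hat\phi(u)\,\hat\delta_x(\xi-u)\,du=4\pi K(\xi/2)\,\widehat{\phi\delta_x}(\xi)+O(\eta\langle\xi\rangle^{-4}).$$
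Here we used the Gaussian decay of $\hat\phi$ and the bounds
$$|K(u-\xi/2)-K(\xi/2)|\le C\langle u\rangle^4\langle\xi\rangle^{-3},\qquad |\hat\delta_x(\xi-u)|\le C\eta\langle u\rangle\langle\xi\rangle^{-1}.$$
The quadratic term is symmetric under $u\mapsto\xi-u$. For $\xi\ge1$, we obtain
$$\xi^2B(\xi)\le C\eta+C\xi^4A(\xi/2)^2+C\xi^4\sup_x\int_{-\infty}^{\xi/2}\frac{|\hat\delta_x(u)\,\hat\delta_x(\xi-u)|}{\langle u-\xi/2\rangle^2}\,du.\tag{S.10}$$

For $0<\lambda\le1$, let
$$N_\lambda=\sup_\xi\,\langle\xi\rangle^2e^{-\lambda|\xi|}A(\xi).$$
Since $A\le C\eta$, this quantity is finite and continuous in $\lambda$, and $N_1\le C\eta$. By its definition, $\xi^4A(\xi/2)^2\le CN_\lambda^2e^{\lambda\xi}$. We split the integral in (S.10) at $u=-1/\lambda$.

For $-1/\lambda\le u\le\xi/2$, we have $|u|+|\xi-u|\le\xi+2/\lambda$ and $\xi-u\ge\xi/2$. This part of the integral is at most
$$CN_\lambda^2e^{\lambda\xi}\xi^{-2}\int\langle u\rangle^{-2}\langle u-\xi/2\rangle^{-2}du\le CN_\lambda^2e^{\lambda\xi}\xi^{-4}.$$

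For $u<-1/\lambda$, we have $|u|\,|\xi-u|\ge\xi/\lambda$ and $\langle u-\xi/2\rangle\ge\xi/2$. By the Cauchy–Schwarz inequality and Plancherel's identity, this part is at most
$$C\lambda\xi^{-3}\|\delta_x'\|_2^2\le C\eta^2\lambda\xi^{-3}\le C\eta^2e^{\lambda\xi}\xi^{-4}.$$

Inserting these bounds into (S.10), and using $B\le C\eta$ for $|\xi|\le1$, gives
$$\langle\xi\rangle^2e^{-\lambda|\xi|}B(\xi)\le C(\eta+N_\lambda^2).\tag{S.11}$$
By (S.8), it follows that $N_\lambda\le C_1(\sqrt\eta+N_\lambda^2)$, where $C_1$ does not depend on $\lambda$.

For small $\eta$, this inequality excludes the value $N_\lambda=2C_1\sqrt\eta$, and $N_1$ is below that value. By continuity, $N_\lambda<2C_1\sqrt\eta$ for all $\lambda\in(0,1]$. Letting $\lambda\downarrow0$ in (S.11) proves (S.9).

### S3.3 Linearization

Suppose that the theorem is false. Then there are distributions, Gini-neutral with value $\gamma$ and satisfying C1, with $0<\eta_n\to0$. For the $n$th distribution, choose a localization $\tilde g_n=g_{x_n}$ with $\|\tilde g_n'\|_{L^2(0,2)}\ge\eta_n/2$. Put
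$$H_n=(e^{\tilde g_n}-1)/\eta_n .$$
By (S.9), the functions $\phi^2H_n$ are bounded in the Sobolev space $W^{5/4,2}(\mathbb R)$. By Rellich's theorem, a subsequence of $H_n$ converges in $W^{1,2}_{\rm loc}$, and hence locally uniformly, to a function $H$. From (S.7) and $\tilde g_n(0)=\tilde g_n(1)=0$, we get
$$|H(y)|\le C\langle y\rangle^2,\qquad H(0)=H(1)=0,\qquad \|H'\|_{L^2(0,2)}\ge1/2.\tag{S.12}$$

Now insert $p=1+\eta_nH_n$ into (S.3) with $\sigma=\sigma_0$, use $\int\kappa_{\sigma_0}=0$, and divide by $\eta_n$. Since $|H_n(y)|\le C\langle y\rangle^2e^{C\eta_ny^2}$, dominated convergence gives $\kappa_{\sigma_0}*H=0$. Thus $\Psi_{\sigma_0}\hat H=0$ as a tempered distribution.

By Lemma 2, the only real zero of $\Psi_{\sigma_0}$ is a double zero at the origin. Hence $H$ is affine, which contradicts (S.12). ∎

## S4 Proof of Theorem 3

Write $G=G_0=G_1$ and $V=\operatorname{Var}(Y)$, and let $P_n$ be the pooled empirical distribution. By Lemma 1, all the moments used below are finite and $\max_j|Y_j|=O_p(\log n)$. Define
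$$c(P)=\partial_\beta\,\mathcal G(P^{[\beta]})\big|_{\beta=0}=E_P\{I_P(X)Y\},\qquad J(x)=\partial_\beta\left\{\frac{x^\beta}{EX^\beta}\,I_{G^{[\beta]}}(x)\right\}\bigg|_{\beta=0}.$$
The expression in braces is the influence function of $P\mapsto\mathcal G(P^{[\beta]})$ at $G$. Hence $J$ is the influence function of $c$ at $G$.

Gini-neutrality gives $c(G^{[\beta]})=0$, so $E_{G^{[\beta]}}(I_{G^{[\beta]}}\boldsymbol Q)=\boldsymbol 0$ for all $\beta$. Differentiating at $\beta=0$ gives
$$E(J\boldsymbol Q)=\boldsymbol 0.\tag{S.13}$$

We also need $EJ^2>0$. The support of $G$ has infimum zero, since otherwise $\mathcal G(G^{[\beta]})\to0$ as $\beta\to-\infty$. Moreover $I_G(0+)=1-\gamma$, so $J(x)\sim(1-\gamma)\log x$ as $x\downarrow0$. Therefore $EJ^2>0$.

### S4.1 The numerator

The usual expansion of the DRM estimator (Qin and Zhang, 1997), taken at $\alpha=\beta=0$, gives $\hat\alpha=O_p(n^{-1/2})$ and
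$$\hat\beta=(\bar Y_1-\bar Y_0)/V+o_p(n^{-1/2}),$$
where $\bar Y_i$ is the mean of the logarithms in sample $i$. The statistic $c(P_n)$ is a smooth function of finitely many V-statistics, and $c(G)=0$. Hoeffding's projection therefore gives
$$c(P_n)=n^{-1}\sum_jJ(X_j)+o_p(n^{-1/2}).$$
A pooled average is uncorrelated with a difference of the two sample means. It follows that
$$Z_{1n}=\{n\rho(1-\rho)V\}^{1/2}\hat\beta\qquad\text{and}\qquad Z_{2n}=(n/EJ^2)^{1/2}c(P_n)$$
converge jointly to independent standard normal variables $Z_1$ and $Z_2$.

Uniformly for $|\beta|\le n^{-1/3}$, all the weights of $P_n^{[\beta]}$ and $\hat G_0^{[\beta]}$ equal $\{1+o_p(1)\}/n$. By the law of large numbers for V-statistics, the second derivatives in $\beta$ of $\mathcal G(P_n^{[\beta]})$ and $\mathcal G(\hat G_0^{[\beta]})$ converge in probability, uniformly on this range, to the corresponding derivative for $G$ at zero. That derivative vanishes by Gini-neutrality.

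Expanding $\log\hat p_j$ shows that the weights of $\hat G_0$ agree with those of $P_n^{[-\rho\hat\beta]}$ up to a uniform relative error $O_p(n^{-1}\log^2n)$. Taylor's formula now gives
$$c(\hat G_0)=c(P_n)+o_p(n^{-1/2}),\qquad \mathcal G(\hat G_1)-\mathcal G(\hat G_0)=\hat\beta\,c(P_n)+o_p(n^{-1}).\tag{S.14}$$

### S4.2 The estimated variance

We use hats for the quantities in (4) evaluated at $(\hat G_0,\hat G_1)$. The function $|x-X|/(1+x)$ is continuous in $x\in[0,\infty]$ and bounded by $1+X$. Hence the sample averages of $|x-X_j|Y_j^l/(1+x)$, $l=0,1$, converge uniformly in $x$.

Consider the derivative in $\beta$ that defines $J$, computed with $\hat G_0$ in place of $G$ and at any $|\beta|\le n^{-1/3}$. By the preceding convergence, its value at $X_j$ differs from $J(X_j)$ by $o_p(1)(1+X_j)(1+|Y_j|)$, uniformly in $j$ and $\beta$. Integrating from $0$ to $\hat\beta$ gives
$$\hat\Lambda\hat I_1-\hat I_0=\hat\beta J+o_p(n^{-1/2})\quad\text{in }L^2(P_n).\tag{S.15}$$

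We also have the identity
$$\frac\Lambda h\{\rho I_0+(1-\rho)I_1\}=I_0+\frac{1-\rho}{h}(\Lambda I_1-I_0).$$
With (S.13)–(S.15), it gives $\hat{\boldsymbol b}=(0,c(P_n))^\top+o_p(n^{-1/2})$. The lower right entry of $\{E(\boldsymbol Q\boldsymbol Q^\top)\}^{-1}$ is $1/V$. Therefore
$$\hat s^2=\hat\beta^2EJ^2+\frac{c(P_n)^2}{\rho(1-\rho)V}+o_p(n^{-1}).$$

Combining this with (S.14) yields
$$W_n\to-\frac{Z_1Z_2}{(Z_1^2+Z_2^2)^{1/2}}$$
in distribution. Write $(Z_1,Z_2)=R(\cos U,\sin U)$, where $U$ is uniform on $[0,2\pi)$ and independent of $R$. The limit equals $-\tfrac12R\sin2U$, which has the $N(0,1/4)$ distribution. ∎

The estimators of Yuan et al. (2021) treat diagonal pairs slightly differently from $\mathcal G(\hat G_i)$. This adds $n^{-1}\{1+o_p(1)\}$ to each estimated index, and so changes their difference by $o_p(n^{-1})$. It changes $\hat I_0$ and $\hat I_1$ by $O_p(n^{-1})$ in $L^2(P_n)$. Neither change affects (S.14), (S.15) or the expansion of $\hat{\boldsymbol b}$, so Theorem 3 also holds for their version of the statistic.
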